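# Consistent model and tuning parameter selection after arbitrary screening in high dimensional sparse linear regression

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62J05, 62J07, 62C20

*Keywords:* Bayesian information criterion; Data reuse; Spurious correlation; Sure screening; Tuning parameter selection; Variable selection

## Abstract

A regression with $p$ predictors is often reduced to $d\ll p$ predictors, by screening or by computing a solution path, and a model is then chosen from the same data. The retained predictors are spuriously correlated with the noise, so the usual criteria for the second step still pay for all $p$ predictors. In this paper, we determine the price that actually has to be paid when the first step is arbitrary and the errors are Gaussian. First, we show that for every design and every screening rule, the screened set can be pruned so that its correlation with the noise obeys a bound free of $p$. Second, we consider Gaussian designs with unknown covariance, at most $K$ active predictors, and a screening rule that fails with probability at most $\delta$, where $1/d\le\delta\to0$. After pruning, the factor $\log p$ in the high dimensional BIC and in its signal condition can be replaced by $\min\{\log p,\ \log^2(d)\log(K/\delta)/\log^2(1/\delta)\}$. A matching lower bound holds for all selection procedures. Third, under a polylogarithmic signal condition, any variable selection method can be tuned over a grid of polynomial size, using polynomially many reruns, with the success probability of an oracle up to $o(1)$. Under such a condition, sure screening and exact selection have asymptotically the same minimax risk.

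## 1. Introduction

In genomics, imaging and text analysis, the number $p$ of candidate predictors may exceed the sample size $n$ by many orders of magnitude, while only a few predictors affect the response. Variable selection in such problems usually has two steps. The first step produces a manageable set of candidates. It may be a screening method, such as the Sure Independence Screening (SIS) of Fan and Lv [8], or a penalized estimator computed over a range of tuning parameters. The second step chooses one model among the candidates. The purpose of the first step is to leave a problem of low dimension for the second.

The standard tools for the second step are variants of the Bayesian Information Criterion (BIC). Chen and Chen [3] introduced the extended BIC for polynomially growing $p$. Wang and Zhu [21] allowed $\log p$ to be a power of $n$ and proposed the high dimensional BIC (HBIC), with penalty $2\gamma\log p$ per variable. They used it to tune the SIS followed by the adaptive Elastic Net, the SIS + AENET of Zou and Zhang [23]. Later work has gone in two directions. On one hand, tuning rules have been justified for further estimators [4,10,18,20]. On the other hand, optimal signal conditions have been found for particular classes of designs and coefficients [11,12,16,19]. These guarantees rest on sufficient conditions, which typically ask the squared standardized signal to exceed a multiple of $\log p$. They do not say that the second step succeeds whenever the first one does, and their signal conditions do not reflect the reduction from $p$ to $d$ predictors.

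The obstacle is that the data are used twice. An inactive predictor tends to be retained because it fits the noise, and its standardized correlation with the noise can be of order $\sqrt{\log p}$ however small $d$ is [7,9]. Wasserman and Roeder [22] avoided the difficulty by splitting the sample. For a variant that reuses data they obtained a very large critical value involving $\log p$, and they doubted that it could be much reduced [22, Section 4.4]. One can also randomize the first step [2,17,25]. Both remedies require the first step to succeed on less informative data. Conditional inference [13] and locally simultaneous inference [24] leave the first step intact. They rely on a description of its selection events, however, and they guarantee coverage, which does not imply recovery of the true model. It is therefore natural to ask how much signal the second step needs when all we know is that the first step keeps the true model with high probability.

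In this paper, we answer this question up to constant factors. First, we prove that any screened set, for any design, can be pruned so that its correlation with the noise is bounded independently of $p$, at almost no cost in the probability of keeping the true model. Second, we show that after pruning the factor $\log p$ in the HBIC can be replaced by the smaller of $\log p$ and

$$\Lambda=\frac{\log^2(d)\,\log(K/\delta)}{\log^2(1/\delta)},\qquad 1/d\le\delta\to0, \tag{1.1}$$

where $K$ bounds the true dimension and $\delta$ bounds the failure probability of the first step. No procedure works under a signal condition of smaller order. Thus the low dimensional price $\log d$ is correct when $\delta$ is polynomially small in $d$, but the price can be nearly $\log^3d$ under the sure screening property alone. Third, we obtain tuning rules that match the oracle for an arbitrary selection method. Finally, two examples illustrate the results. The proofs are collected in the Appendix.

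## 2. Main results

### 2.1. Basic notations

Consider the linear model

$$Y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n), \tag{2.1}$$

where $\epsilon$ is independent of the $n\times p$ design matrix $X$. The columns $X_1,\dots,X_p$ are nonzero, and $x_j=X_j/\|X_j\|$, with $\|\cdot\|$ the Euclidean norm. For a sub-model $M\subseteq F=\{1,\dots,p\}$, let $X_M$ be the corresponding submatrix and $P_M$ the projection onto its column space, and put $\mathrm{RSS}_M=\|Y-P_MY\|^2$. The least squares estimator $\hat\beta_M$ is padded with zeros to length $p$. The true model is $M_0=\{j:\beta_j\ne0\}$, its dimension is $q$, and the signal strength is

$$\Delta=\sqrt n\,\min_{j\in M_0}|\beta_j|/\sigma ,$$

with $\Delta=\infty$ if $q=0$. We write $\phi(\cdot)$ and $\Phi(\cdot)$ for the smallest and largest eigenvalues of a symmetric matrix.

**Definition 2.1.** A screening rule of size $d$ is any measurable map $S=S(X,Y)\subseteq F$ such that $|S|\le d$ for all data.

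We write $S(y)$ for its output on the response $y$ with the design unchanged. Rules may be randomized. The random seed of $S$ is then treated as a part of the design, so it is held fixed when $S$ is rerun. Throughout, $K$ is a known integer with $\max(q,1)\le K\le d$.

### 2.2. Technical conditions

Section 2.3 needs no condition on the eigenvalues of the design, the dimension or the signal. In Section 2.4 we work in the Gaussian setting of [21]. For some constants $0<c_1<c_2<\infty$,

(A) the rows of $X$ are independent $N(0,\Sigma)$ vectors,

(B) $c_1\le\phi(\Sigma)\le\Phi(\Sigma)\le c_2$, and

(C) $p>n$ and $K\log p=o(n)$.

The parameters $\beta$, $\sigma$ and $\Sigma$ are unknown and may vary with $n$. Nothing is assumed about marginal correlations, and $d$ may exceed $n$.

### 2.3. Removing spurious correlation by pruning

In this subsection $\sigma$ is known to lie in an interval $[s,4s]$. The scale $s$ will be estimated later. Choose $0<\alpha\le1/3$ and $0<\rho\le\log(1/\alpha)$, and set

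$$z=\sqrt{2\log(2K/\alpha)},\qquad \tau=\frac{s\rho}{2z},\qquad t=\frac{\log(2d/\alpha)\sqrt{\log(2K/\alpha)}}{\rho}. \tag{2.2}$$

**Definition 2.2.** A pruning of $S$ with level $T$ and loss $\eta$ is a possibly randomized rule $R=R(X,Y)\subseteq S$ such that, for all $\beta$ with $q\le K$ and all $\sigma\in[s,4s]$,

$$P(M_0\subseteq S,\ M_0\not\subseteq R)+P\Big(\max_{j\in R}|x_j^T\epsilon|>100\,\sigma T\Big)\le\eta\,P(M_0\not\subseteq S)+3\alpha. \tag{2.3}$$

**Theorem 2.1.** *Let the design be fixed, or random with an unknown Lebesgue density. Every screening rule of size $d$ has a pruning with level $t$ and loss $e^\rho-1$.*

The level $t$ does not involve $n$, $p$ or the design. Moreover, (2.3) holds at each parameter value, so the pruned rule works wherever the original rule does.

The rule in Theorem 2.1 is obtained by a minimax argument and is not explicit. We next give an explicit rule that only reruns $S$. Its simplest version keeps a predictor if it is still selected after the response is moved along that predictor in each direction:

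$$R=\{j\in S(Y):\ j\in S(Y-\tau x_j)\cap S(Y+\tau x_j)\}. \tag{2.4}$$

The general version has two integer parameters, $\ell\ge1$ and $1\le m\le 2d/\alpha$. Put $x_{-j}=-x_j$, $x_0=0$ and $J(y)=\{0\}\cup\{\pm j:j\in S(y)\}$. Call $\tau/m,2\tau/m,\dots,\tau$ the *steps*.

(P1) For $a,b\in J(Y)$, draw an arrow $a\to b$ if $a,b\in J(Y-ux_a+u'x_b)$ for some steps $u'\le u$.

(P2) Keep $j\in S(Y)$ if each of $j$ and $-j$ has a directed path to $0$ of length at most $\ell$.

We call this the rerun pruning. It needs at most $m^2(2d+1)^2$ reruns. For $\ell=m=1$ it is (2.4), which needs at most $2d$.

**Theorem 2.2.** *For any design and any screening rule of size $d$, the rerun pruning has level $\ell mt$ and loss*

$$\eta=(2K)^{1/\ell}e^\rho\min\Big\{1,\frac{1+\log(2K)}{m}\Big\}.$$

*It also satisfies* (2.3) *with $\eta P(M_0\not\subseteq S)$ replaced by $2e^\rho E|M_0\setminus S|$.*

**Remark 2.1.** Examining a selection rule on perturbed data is a familiar device [14,24]. The point here is that the perturbation can be very short, because it is directed along one or two predictors. By comparison, adding independent noise of variance $\theta\sigma^2$ to $Y$, as in [17], leaves its law asymptotically unchanged only if $\theta=o(n^{-1/2})$. The information held out is then useful only when $\Delta^2$ is of larger order than $\sqrt n$.

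### 2.4. Consistency of model and tuning parameter selection

Let $\mathcal M=\mathcal M(X,Y)$ be any family of subsets of $S$, each of size at most $K$. Two cases are of main interest. In the screening case, $\mathcal M$ consists of all such subsets. In the tuning case, some method returns models $M_\lambda$ for $\lambda$ in a grid $G$. We then let $\mathcal M$ consist of those of size at most $K$, let $S$ be their union, and take $d=K|G|$.

Choose the pruning of Theorem 2.1 or 2.2, with level $T$ and loss $\eta$, and put $L=\min\{T^2,\log p\}$. The procedure is as follows.

(S1) Compute $\hat\sigma^2=\min_{M\in\mathcal M}\mathrm{RSS}_M/n$. Let $\hat s$ be the largest integer power of $2$ not exceeding $\hat\sigma/\sqrt2$.

(S2) If $T^2<\log p$, prune $S$ at the scale $s=\hat s$ to get $R$. Otherwise put $R=S$.

(S3) Let $\hat M$ minimize, over those $M\in\mathcal M$ with $M\subseteq R$, the criterion

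$$\mathrm{HBIC}_{\gamma,L}(M)=n\log\Big(\frac1n\mathrm{RSS}_M\Big)+2\gamma L|M|. \tag{2.5}$$

If a step is undefined, $\hat M$ is chosen arbitrarily. In the tuning case, $\hat\lambda$ is any value with $M_{\hat\lambda}=\hat M$. For $L=\log p$, (2.5) is the HBIC of [21].

**Theorem 2.3.** *Assume conditions* (A)–(C)*, and let $\alpha\to0$. There are constants $\gamma_0$ and $C_0$, depending only on $c_1$ and $c_2$, such that if $\gamma\ge\gamma_0$ is fixed and $\Delta^2\ge C_0\gamma L$, then*

$$P(\hat M\ne M_0)\le P(M_0\notin\mathcal M)+2\eta\,P(M_0\not\subseteq S)+o(1). \tag{2.6}$$

*The remainder is uniform in $\beta$, $\sigma$, $\Sigma$, $S$ and $\mathcal M$. For the rerun pruning, the middle term may be replaced by $4e^\rho E|M_0\setminus S|$.*

A small loss $\eta$ gives a procedure that is as successful as an oracle choosing from $\mathcal M$.

**Corollary 2.1.** *Assume conditions* (A)–(C)*, and let $\Delta_n^2/\{\log^2(2d)\log(2K)\}\to\infty$. With the pruning of Theorem 2.1 and suitable $\alpha,\rho,\gamma$,*

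$$P(\hat M=M_0)\ge P(M_0\in\mathcal M)-o(1), \tag{2.7}$$

*uniformly over models with $\Delta\ge\Delta_n$. If $\Delta_n^2/\{\log^2(2d)\log^5(2K)\}\to\infty$, the same holds for the rerun pruning, with a number of reruns polynomial in $n$ and $d$.*

A larger loss gives consistency under a weaker signal condition.

**Corollary 2.2.** *Assume conditions* (A)–(C)*. Suppose that $P(M_0\notin\mathcal M)\to0$ and $P(M_0\not\subseteq S)\le\delta$, where $1/d\le\delta\to0$. Take $\alpha=\delta$, $\rho=\frac14\log(1/\delta)$ and $\gamma=\gamma_0$. There is a constant $C$, depending only on $c_1$ and $c_2$, such that $P(\hat M=M_0)\to1$ in each of the following cases.*

(i) *The pruning of Theorem 2.1 is used, and $\Delta^2\ge C\min\{\Lambda,\log p\}$.*

(ii) *The rerun pruning is used with $m=1$ and $\ell=\lceil4\log(2K)/\log(1/\delta)\rceil$, and $\Delta^2\ge C\min\{\ell^2\Lambda,\log p\}$.*

(iii) *The rule* (2.4) *is used, $E|M_0\setminus S|\le\delta$, and $\Delta^2\ge C\min\{\Lambda,\log p\}$.*

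**Remark 2.2.** Let $\Theta_n$ be any set of parameters $(\beta,\sigma,\Sigma)$ covered by the first part of Corollary 2.1. A selector becomes a screening rule once outputs of size above $d$ are discarded. Hence (2.7) gives

$$0\le\inf_{\tilde M}\sup_{\Theta_n}P(\tilde M\ne M_0)-\inf_{S:\,|S|\le d}\ \sup_{\Theta_n}P(M_0\not\subseteq S)\longrightarrow0 .$$

In particular, when $\Delta_n^2/\log^3n\to\infty$, screening down to any polynomial size is statistically no easier than exact selection. Likewise, oracle knowledge of any quantity with polynomially many possible values, such as $q$, changes the minimax risk by only $o(1)$, since that quantity can be treated as a tuning parameter. These statements concern the risk itself, so they also hold inside the critical window of a phase transition.

In the screening case, an exhaustive search can be avoided under the condition $d\log p=o(n)$, which is also imposed in [21].

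**Proposition 2.1.** *Assume in addition that $d\log p=o(n)$. In* (S1)*, use $\hat\sigma^2=\mathrm{RSS}_S/n$. In* (S3)*, start from $R$ and repeatedly make the single addition or deletion within $R$ that most decreases $\mathrm{RSS}_M+2\gamma L\hat\sigma^2|M|$, until no decrease is possible or $2d$ moves have been made. Then Theorem 2.3 holds with $P(M_0\notin\mathcal M)$ replaced by $P(M_0\not\subseteq S)$.*

### 2.5. Optimality of the signal condition

The rate in Corollary 2.2 cannot be improved, even when the first step is the SIS and $q$, $\sigma$, $\Sigma$ and the size of the coefficients are known.

**Theorem 2.4.** *Fix $0<\kappa<1$ and put $c=\min\{1-\kappa,1/500\}$. Let $p>n$, $2K\le d\le n^\kappa$ and $1/d\le\delta\to0$. Assume* (A) *with $\Sigma=I_p$, let $\sigma=1$, and put $\Delta^2=c\min\{\Lambda,\log p\}$. For all large $n$ there is an integer $p'\in[d,p]$ with the following properties. Let $\mathcal B$ be the set of vectors with exactly $K$ nonzero coordinates, all among the first $p'$ and all equal to $\Delta/\sqrt n$.*

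(i) *The rule $S$ that keeps the $d$ indices $j\le p'$ with the largest $|X_j^TY|$ satisfies $P(M_0\not\subseteq S)\le E|M_0\setminus S|\le\delta$ for every $\beta\in\mathcal B$.*

(ii) *With the supremum taken over all selectors based on $(X,Y)$,*

$$\sup_{\tilde M}\ \frac1{|\mathcal B|}\sum_{\beta\in\mathcal B}P_\beta(\tilde M=M_0)\longrightarrow0 .$$

**Remark 2.3.** When $\delta$ is a negative power of $d$, $\Lambda$ is of order $\log d$. When $K$ and $d$ are powers of $n$ and $\delta=1/\log n$, it is of order $\log^3n/(\log\log n)^2$. Letting $\delta\to0$ slowly in Theorem 2.4 shows that the quantity $\log^2(2d)\log(2K)$ in Corollary 2.1 cannot be replaced by one of smaller order, as long as it is $O(\log p)$.

**Remark 2.4.** The explicit rules attain the optimal rate in Corollary 2.2 when $\delta$ bounds the expected number of missed predictors, or when $\delta$ is at most a negative power of $K$. In general our bounds for them are larger by powers of $\log(2K)$, and we do not know whether polynomially many reruns can avoid this. The Gaussian law of the errors is used throughout, and the numerical constants have not been calibrated for practical use.

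## 3. Examples

**Example 1.** Consider the SIS + AENET. Let $S$ be the set kept by the SIS, with $d<n$, and let $\mathcal M$ consist of the models $M_\lambda$ of size at most $K$ obtained as $\lambda=(\lambda_1,\lambda_2)$ varies. Under (A)–(C), if $\Delta\ge\log^4n$, then Corollary 2.1 with the rerun pruning gives

$$P(M_{\hat\lambda}=M_0)\ge P(M_\lambda=M_0\text{ for some }\lambda)-o(1).$$

Only the SIS has to be rerun. Neither a marginal correlation condition nor an oracle property is assumed. The same conclusion holds on a grid of polynomial size for the iterated SIS, forward regression, or a nonconvex penalized estimator, whichever local solution the algorithm returns. When no structure is available, such methods typically need $\Delta^2$ of order $\log p$ themselves. The conclusion is then that tuning adds nothing to this requirement, not even a constant factor.

**Example 2.** When the first step exploits structure, the gain can be polynomial in $n$. Let $\Sigma=I_p$, $\sigma=1$, $\log p\sim n^{1/4}$ and $q=K=\lfloor n^{1/3}\rfloor$, and let the nonzero coefficients be $\pm(\log n)/\sqrt n$. Suppose that the predictors are divided into known blocks of size $2q$ and that $M_0$ lies in one unknown block. Let $S$ consist of the block $B$ maximizing $\|P_BY\|$ and the index $j^*\notin B$ maximizing $|X_j^TY|$, so that $d=2q+1$.

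By chi-square tail bounds, with probability $1-o(1/n)$ we have $\|P_BY\|^2=O(q)$ for all inactive blocks, while the value for the active block is of order $q\log^2n$. We may therefore take $\delta=1/d$ in Corollary 2.2(iii), and $\Lambda$ is of order $\log n$. Since $\Delta^2=\log^2n$, the rule (2.4) followed by (2.5) is consistent.

Without pruning, no penalty on model size works. Fix $i\in M_0$ and put $M=M_0\setminus\{i\}$. We have $|X_{j^*}^TY|=\{1+o_p(1)\}\sqrt{2n\log p}$. Also $\max_{j\notin M_0}|X_j^TP_MY|=o_p(\sqrt{n\log p})$, because $\|P_MY\|=o_p(\sqrt n)$. Adding $j^*$ to $M$ thus lowers the residual sum of squares by at least $\{2+o_p(1)\}\log p$, whereas adding $i$ lowers it by $O_p(\log^2n)$. With probability tending to one, $M_0$ is not even the best subset of $S$ of its own size.

## Appendix

In the proofs of Theorems 2.1 and 2.2 we rescale so that $s=1$ and $1\le\sigma\le4$. Since $\rho\le z^2/2$ and $t\ge z/\sqrt2$, we have $\tau^2/2\le\rho/16$ and $2\tau\le t$. For a fixed design and a fixed parameter $\theta=(\beta,\sigma)$, let $\mu=X\beta$, let $\varphi$ be the density of $Y$, and put

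$$A=\{y:M_0\subseteq S(y)\},\qquad \Omega=\{y:|x_j^T(y-\mu)|\le\sigma z\ \text{ for all } j\in M_0\}.$$

The normal tail bound and the inequality $\tau z/\sigma+\tau^2/(2\sigma^2)\le\rho$ give

$$P_\theta(\Omega^c)\le\alpha/2,\qquad \varphi(y)\le e^\rho\varphi(y+ux_j)\quad\text{for } y\in\Omega,\ j\in M_0,\ |u|\le\tau. \tag{A.1}$$

The first lemma is a discrete counterpart of the disjointness of outward normal rays of a convex body, which Ball [1] and Nazarov [15] used to bound Gaussian perimeters.

**Lemma A.1.** *Let $\psi:\mathbb R^n\to\mathbb R$ be convex, and let $V\subset\mathbb R^n$ be a finite ordered set. Let $v(y)$ be the first maximizer of $\psi(y+v)$ over $v\in V$. Then $\Gamma(y)=y+v(y)$ is injective.*

**Proof of Lemma A.1.** Suppose that $y_1+v_1=y_2+v_2=y'$, where $v_i=v(y_i)$ and $v_1\ne v_2$. By maximality,

$$\psi(y')\ge\psi(y_1+v_2)=\psi(y'-v_1+v_2),\qquad \psi(y')\ge\psi(y_2+v_1)=\psi(y'+v_1-v_2).$$

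The first inequality is strict if $v_2$ precedes $v_1$, and otherwise the second is strict. Their sum contradicts convexity. □

**Proof of Theorem 2.1.** We first reduce the claim to a Bayes problem. For a random design, include its density in the parameter. The laws of the data are dominated by a $\sigma$-finite measure $\nu$. A randomized rule is a family $(\chi_R)_{R\subseteq F}$ of nonnegative elements of $L^\infty(\nu)$ with sum one and with $\chi_R=0$ on $\{R\not\subseteq S\}$. These families form a convex, weak-* compact set. For each parameter value, the left side of (2.3) minus its right side is an affine, weak-* continuous function of the rule. By compactness, it suffices to make these functions nonpositive on an arbitrary finite set of parameter values. By the separating hyperplane theorem, it then suffices to find, for each finitely supported prior, a rule satisfying (2.3) on average over that prior. After conditioning on the design, we may assume that $X$ is fixed and that $\theta=(\beta,\sigma)$ has a finitely supported prior.

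Let $f$ be the marginal density of $Y$. For $\|v\|=\tau$, put $\zeta_v=(v^T\epsilon-\tau^2/2)/\sigma^2$, a function of $(\theta,Y)$. Bayes' formula gives the following finite difference form of Tweedie's formula [6]:

$$E(e^{\zeta_v}\mid Y=y)=f(y-v)/f(y). \tag{A.2}$$

Let $D=2\rho+\log(2d/\alpha)$, and define

$$R=\big\{j\in S:\ \max\{f(Y-\tau x_j),f(Y+\tau x_j)\}\le e^{D+4\rho}f(Y)\big\}.$$

Given $Y$, there are at most $2d$ vectors $v=\pm\tau x_j$ with $j\in R$. By (A.2) and Markov's inequality, with probability at least $1-\alpha$ all of them satisfy

$$\zeta_v\le D+4\rho+\log(2d/\alpha)\le8\log(2d/\alpha).$$

On this event,

$$\max_{j\in R}|x_j^T\epsilon|\le\frac\tau2+\frac{8\sigma^2\log(2d/\alpha)}{\tau}\le\frac t4+64\sqrt2\,\sigma t\le100\,\sigma t. \tag{A.3}$$

Next, let $H$ be the event that $\zeta_v\ge-\rho$ and $f(Y-v)\le e^{-D}f(Y)$ for some $v=\pm\tau x_j$ with $j\in S$. The same argument gives

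$$P(H)\le2d\,e^{\rho-D}=\alpha e^{-\rho}. \tag{A.4}$$

It remains to show that the active predictors survive. Fix $\theta$ in the support of the prior, with $q\ge1$, and regard $H$ as a subset of $\mathbb R^n$. The function

$$\psi(y)=\log f(y)+\|y-\mu\|^2/2$$

is convex. Indeed, every mixture component has variance at least one, so $e^\psi$ is a sum of log-convex functions. Let $V=\{\pm\tau x_j:j\in M_0\}$. For $y\in\Omega$ and $v\in V$ we have $|v^T(y-\mu)|\le\sigma\rho/2\le2\rho$, and hence

$$\Big|\psi(y+v)-\psi(y)-\frac{\tau^2}2-\log\frac{f(y+v)}{f(y)}\Big|\le2\rho. \tag{A.5}$$

With $\Gamma$ as in Lemma A.1, define

$$W=\Big\{y:\max_{v\in V}\psi(y+v)-\psi(y)>D+2\rho+\frac{\tau^2}2\Big\},\qquad W'=\Gamma(W\cap\Omega).$$

These sets have four properties.

(a) If $y\in A\cap\Omega$ and $M_0\not\subseteq R(y)$, then $y\in W$. This follows from (A.5) and the definition of $R$.

(b) $W'\subseteq W$, because convexity gives $\psi(y+2v)-\psi(y+v)\ge\psi(y+v)-\psi(y)$.

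(c) $P_\theta(W\cap\Omega)\le e^\rho P_\theta(W')$. This follows from (A.1), since $\Gamma$ is injective and is a translation on each of finitely many Borel sets.

(d) $W'\cap A\subseteq H$. To see this, write a point of $W'\cap A$ as $y'=y+v$, with $y\in W\cap\Omega$ and $v=v(y)=\pm\tau x_j$. Then $j\in M_0\subseteq S(y')$, and (A.5) gives $f(y'-v)\le e^{-D}f(y')$. The value of $\zeta_v$ at $y'$ is $\{v^T(y-\mu)+\tau^2/2\}/\sigma^2\ge-\rho$.

By (d), $P_\theta(W')\le P_\theta(A^c)+P_\theta(H)$. Combining (a)–(d) with (A.1), we obtain

$$
\begin{aligned}
P_\theta(M_0\subseteq S,\ M_0\not\subseteq R)&\le\alpha/2+P_\theta(W)-P_\theta(W')+P_\theta(H)\\
&\le\alpha+(e^\rho-1)P_\theta(W')+P_\theta(H)\\
&\le\alpha+(e^\rho-1)P_\theta(A^c)+e^\rho P_\theta(H).
\end{aligned}
$$

The last bound is trivial for $q=0$. Average it over the prior, apply (A.4), and add the probability that (A.3) fails. This gives (2.3) on average, as required. □

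**Proof of Theorem 2.2.** Condition on the design. For $a,b\in\{0,\pm1,\dots,\pm p\}$ and steps $u'\le u$, put $v=ux_a-u'x_b$. A Gaussian change of measure gives

$$E\Big[1\{a,b\in J(Y-v)\}\exp\Big(\frac{v^T\epsilon-\|v\|^2/2}{\sigma^2}\Big)\Big]=P\{a,b\in J(Y)\}.$$

Since $|J(Y)|\le2d+1$, the sum of the right side over all $(a,b,u,u')$ is at most $m^2(2d+1)^2\le\alpha(2d/\alpha)^4$. By Markov's inequality, with probability at least $1-\alpha$, every quadruple that produces an arrow satisfies

$$u\,x_a^T\epsilon-u'x_b^T\epsilon\le2u^2+4\sigma^2\log(2d/\alpha).$$

Divide by $u\in[\tau/m,\tau]$. Each arrow $a\to b$ then implies

$$x_a^T\epsilon\le\max\{x_b^T\epsilon,0\}+2\tau+32\sqrt2\,m\sigma t\le\max\{x_b^T\epsilon,0\}+100\,m\sigma t.$$

Following the paths from $j$ and $-j$ to $0$ gives $|x_j^T\epsilon|\le100\,\sigma\ell mt$ for all $j\in R$.

We now bound the loss, assuming $q\ge1$. Let $J_0=\{\pm j:j\in M_0\}$. For $a\in J_0$ and a step $u$, define

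$$A_a=\{y\in A:\ y-u'x_a\notin A\text{ for every step }u'\},$$

$$N_u(y)=\{b\in J_0:\ y+u'x_b\in A\text{ for some step }u'\le u\},$$

and put

$$U(y)=\sum_{a\in J_0}\sum_u\frac{1\{y\in A_a\}}{|N_u(y-ux_a)|},$$

with $0/0=0$. Note that $a\in N_u(y-ux_a)$ whenever $y\in A$.

Suppose that $y\in A$ and $M_0\not\subseteq R(y)$. Let $B_i$ be the set of $a\in J_0$ with no path to $0$ of length at most $i$. Then $J_0=B_0\supseteq\dots\supseteq B_\ell\ne\emptyset$, so $|B_{i+1}|\ge(2K)^{-1/\ell}|B_i|$ for some $i<\ell$. Take $a\in B_{i+1}$. There is no arrow $a\to0$, so $y\in A_a$. Each $b\in N_u(y-ux_a)$ gives an arrow $a\to b$, so $N_u(y-ux_a)\subseteq B_i$. Therefore

$$U(y)\ge m|B_{i+1}|/|B_i|\ge m(2K)^{-1/\ell}. \tag{A.6}$$

On the other hand, (A.1) and a translation in each term give

$$E[U(Y)1\{Y\in\Omega\}]\le e^\rho\,E\sum_{a\in J_0}\sum_u\frac{1\{Y+ux_a\in A_a\}}{|N_u(Y)|}.$$

The double sum vanishes when $Y\in A$. Also, $Y+ux_a\in A_a$ is possible only if $u$ is the smallest step with $Y+ux_a\in A$. Writing $n_i=|N_{i\tau/m}(Y)|$ and $n_0=0$, we see that the double sum is at most

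$$\sum_{i=1}^m\frac{n_i-n_{i-1}}{n_i}\le\min\Big\{m,\sum_{k=1}^{2K}\frac1k\Big\}\le\min\{m,1+\log(2K)\}.$$

Together with (A.6), this yields $P(M_0\subseteq S,\ M_0\not\subseteq R)\le\alpha/2+\eta P(A^c)$.

Finally, if $Y\in A$ and $M_0\not\subseteq R$, then $|a|\notin S(Y-\tau x_a)$ for some $a\in J_0$. By (A.1) and a union bound, the intersection of this event with $\{Y\in\Omega\}$ has probability at most $2e^\rho E|M_0\setminus S|$. □

**Lemma A.2.** *Assume conditions* (A)–(C)*, and let $Ke^{-L}\to0$. With probability tending to one, uniformly in the parameters, the following statements hold.*

(i) *$c_1/2\le\phi(X_M^TX_M/n)\le\Phi(X_M^TX_M/n)\le2c_2$ for all $1\le|M|\le2K$.*

(ii) *$\|(I_n-P_M)\epsilon\|^2=n\sigma^2\{1+o(1)\}$ uniformly in $|M|\le2K$.*

(iii) *$\max_j|x_j^T\epsilon|\le2\sigma\sqrt{\log p}$ and $\|\hat\beta_{M_0}-\beta\|_\infty\le2\sigma\sqrt{L/(c_1n)}$.*

(iv) *$\max_{j\notin M_0}|X_j^TP_{M_0}\epsilon|\le C'\sigma\sqrt{nL}$, where $C'$ depends only on $c_1$ and $c_2$.*

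**Proof of Lemma A.2.** The singular values of an $n\times k$ standard Gaussian matrix, $k\le n$, lie within $\sqrt k+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ [5, Theorem II.13]. Take $k=2K$ and $x^2=6K\log p$, and use a union bound over at most $p^{2K}$ subsets. This proves (i). Gaussian concentration and the same union bound give $\|P_M\epsilon\|\le\sigma(\sqrt{2K}+x)=o(\sigma\sqrt n)$, which proves (ii). Part (iii) follows from normal tail bounds conditionally on a design satisfying (i), with failure probability at most $1/p+Ke^{-L}$.

For (iv), write $X_j=X_{M_0}\xi_j+Z_j$, where $\xi_j=\Sigma_{M_0M_0}^{-1}\Sigma_{M_0j}$. The vector $Z_j$ is independent of $(X_{M_0},\epsilon)$ and has independent centered normal entries of variance at most $c_2$. Since $E\|P_{M_0}\epsilon\|^2\le K\sigma^2$,

$$\max_{j\notin M_0}|Z_j^TP_{M_0}\epsilon|=O_p(\sigma\sqrt{K\log p})=o_p(\sigma\sqrt n).$$

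The matrix with columns $\xi_j$ has rank at most $K$ and operator norm at most $c_2/c_1$. Hence the numbers $w_j=(c_1/c_2)^2\|\xi_j\|^2$ satisfy $w_j\le1$ and $\sum_jw_j\le K$. Conditionally on a design satisfying (i), for $L\ge1$ and $w_j>0$,

$$P\Big(|\xi_j^TX_{M_0}^T\epsilon|>\frac{2c_2}{c_1}\sigma\sqrt{c_2nL}\ \Big|\ X\Big)\le e^{-L/w_j}\le w_je^{-L}.$$

The sum over $j$ is at most $Ke^{-L}\to0$. □

**Proof of Theorem 2.3.** We have $T^2\ge\log(2K/\alpha)$, so $Ke^{-L}\le\max\{\alpha,K/p\}\to0$ and Lemma A.2 applies. Suppose that its conclusions hold and that $M_0\in\mathcal M$. Since $\mathrm{RSS}_M\ge\mathrm{RSS}_{M\cup M_0}$, part (ii) gives $\hat\sigma^2=\sigma^2\{1+o(1)\}$. Thus $\hat s$ is one of at most two nonrandom powers of $2$ in $(\sigma/4,\sigma)$. Apply (2.3) to each of them, or use part (iii) if $T^2\ge\log p$. Outside a further event of probability at most $2\eta P(M_0\not\subseteq S)+6\alpha$, we have

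$$M_0\subseteq R,\qquad\max_{j\in R}|x_j^T\epsilon|\le100\,\sigma\sqrt L. \tag{A.7}$$

For the rerun pruning, the bound $4e^\rho E|M_0\setminus S|+6\alpha$ is also valid. It remains to show that (A.7) implies $\hat M=M_0$.

Let $r=(I_n-P_{M_0})\epsilon$. Then $X_j^Tr=0$ for $j\in M_0$. By (A.7) and parts (i) and (iv),

$$\max_{j\in R}|X_j^Tr|\le C_1\sigma\sqrt{nL}, \tag{A.8}$$

where $C_1$ depends only on $c_1$ and $c_2$. Take $\gamma_0\ge\max\{1,2C_1^2/c_1\}$ and $C_0\ge32/c_1$. By part (iii), each coordinate of $\hat\beta_{M_0}$ in $M_0$ is at least $\sigma\Delta/(2\sqrt n)$ in absolute value.

Let $M\subseteq R$ with $|M|\le K$. Put $k_-=|M_0\setminus M|$, $k_+=|M\setminus M_0|$ and $h=\hat\beta_M-\hat\beta_{M_0}$. Then

$$
\begin{aligned}
\mathrm{RSS}_M-\mathrm{RSS}_{M_0}&=\|Xh\|^2-2r^TXh\\
&\ge\frac{c_1n}2\sum_{j\in M_0\setminus M}h_j^2+\sum_{j\in M\setminus M_0}\Big(\frac{c_1n}2h_j^2-2C_1\sigma\sqrt{nL}\,|h_j|\Big)\\
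&\ge\frac{c_1\sigma^2\Delta^2}8k_--\frac{2C_1^2\sigma^2L}{c_1}k_+\ \ge\ \gamma\sigma^2L(4k_--k_+).
\end{aligned}
$$

The last expression is $o(n\sigma^2)$ uniformly in $M$, because $KL\le K\log p=o(n)$. Also $\mathrm{RSS}_{M_0}=n\sigma^2\{1+o(1)\}$. For large $n$ it follows that

$$n\log(\mathrm{RSS}_M/\mathrm{RSS}_{M_0})\ge\gamma L(3k_--3k_+/2).$$

Adding the difference of the penalties, we get

$$\mathrm{HBIC}_{\gamma,L}(M)-\mathrm{HBIC}_{\gamma,L}(M_0)\ge\gamma L(k_-+k_+/2),$$

which is positive unless $M=M_0$. □

**Proof of Corollary 2.1.** Take $\gamma=\gamma_0$. For Theorem 2.1, let $\rho=\alpha$. Then $\eta\le2\alpha$ and $T^2\le C(\alpha)\log^2(2d)\log(2K)$, where $C(\alpha)$ depends only on $\alpha$. For the rerun pruning, let $\rho=1$, $\ell=\lceil\log(2K)\rceil$ and $m=\lceil\log(2K)/\alpha\rceil$. Then $\eta\le20\alpha$ and $T^2\le C(\alpha)\log^2(2d)\log^5(2K)$. In both cases, let $\alpha\to0$ so slowly that $\alpha\ge1/n$ and $\Delta_n^2\ge C_0\gamma_0T^2$, and apply (2.6). □

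**Proof of Corollary 2.2.** For large $n$ we have $2d/\delta\le d^3$ and $2K/\delta\le(K/\delta)^2$, so $t^2\le288\Lambda$. In the three cases, the middle term of (2.6), or its replacement, is at most $2\delta^{3/4}$, $2\delta^{1/2}$ and $4\delta^{3/4}$, respectively. Take $C=288C_0\gamma_0$. □

**Proof of Proposition 2.1.** Parts (i) and (ii) of Lemma A.2 now hold for all $|M|\le2d$. As in the proof of Theorem 2.3, we may therefore assume (A.7), (A.8) and $\hat\sigma^2=\sigma^2\{1+o(1)\}$. Put $\omega=2\gamma L\hat\sigma^2$. Suppose that no single move from $M\subseteq R$ lowers $\mathrm{RSS}_M+\omega|M|$ by $\omega/2$ or more, and let $r_M=Y-P_MY$.

Adding $j\in M_0\setminus M$ lowers the residual sum of squares by at least $(X_j^Tr_M)^2/\|X_j\|^2$, so $(X_j^Tr_M)^2\le3c_2n\omega$. Deleting $j\in M\setminus M_0$ raises it by at most $h_j^2\|X_j\|^2$, so $h_j^2\ge\omega/(4c_2n)$. Since $Xh=r-r_M$,

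$$\frac{c_1^2n}{4}\Big(\frac{\omega k_+}{4c_2}+\frac{\sigma^2\Delta^2k_-}{4}\Big)\le\frac{c_1^2n^2}{4}\|h\|^2\le\|X_{M\cup M_0}^T(r-r_M)\|^2\le n\big(C_1^2\sigma^2Lk_++3c_2\omega k_-\big).$$

For sufficiently large $\gamma_0$ and $C_0$ this forces $k_+=k_-=0$. Hence $M_0$ is the unique minimizer over the subsets of $R$, and the best move from any other subset gains at least $\omega/2$. The criterion at $R$ exceeds its value at $M_0$ by at most $\omega d$. The search therefore reaches $M_0$ within $2d$ moves and stops there. □

**Proof of Theorem 2.4.** Let $Q$ be the standard normal upper tail function. We use three standard facts: $Q(x)e^{x^2/2}$ is decreasing; $-(\log Q)'(x)\le1+x$ for $x\ge0$; and $Q(x)\ge e^{-x^2}$ for large $x$. Put

$$w=\log(1/\delta),\qquad g=\frac{w}{\sqrt{w+\log K}},\qquad z_1=Q^{-1}\Big(\frac{\delta}{2K}\Big),\qquad u=\Delta-z_1-g,\qquad b=\frac{\Delta}{\sqrt n}.$$

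Then $\Lambda=\log^2(d)/g^2$. For large $n$ we have $1/(2\log n)\le g^2\le\log d$, and so $c\log d\le\Delta^2\le2\log^3n$. In particular $\Delta\to\infty$. Define

$$p'=d\quad\text{if } g^2>\frac{\log d}{100},\qquad\qquad p'=\max\Big\{d,\Big\lfloor\frac{d}{8Q(u)}\Big\rfloor\Big\}\quad\text{otherwise}.$$

Since $u\le\Delta$, we have $p'\le de^{\Delta^2}\le n^\kappa p^c\le p$.

We first prove (i). There is nothing to prove if $p'=d$, so suppose $p'>d$, which implies $u>0$. Put $G_j=X_j^TY/\|Y\|$. For inactive $j$ these are independent standard normal variables. The number of inactive $j\le p'$ with $|G_j|>u$ is binomial with mean at most $d/4$, so it exceeds $d/2$ with probability at most $e^{-d/12}$. When it does not, every $j\le p'$ with $|G_j|>u$ is kept, because $K\le d/2$.

For active $j$, regressing $X_j$ on $Y$ gives

$$G_j=\frac{b\|Y\|}{1+Kb^2}+\Big(1-\frac{b^2}{1+Kb^2}\Big)^{1/2}Z_j,\qquad Z_j\sim N(0,1).$$

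Here $Kb^2=O(n^{\kappa-1}\log^3n)$. By chi-square concentration, the first term exceeds $\Delta-g$ with probability $1-o(n^{-2})$. In that case $Z_j>-z_1$ implies $G_j>u$. Since $\delta\ge1/d$ and $d\to\infty$,

$$E|M_0\setminus S|\le K\{Q(z_1)+e^{-d/12}+o(n^{-2})\}\le\delta$$

for large $n$.

For (ii), give $\beta$ the uniform prior on $\mathcal B$. We show that, with probability tending to one, a diverging number of elements of $\mathcal B$ have likelihood at least that of the true one. Fix $\beta$. The variables $X_i^T\epsilon/\|\epsilon\|$, $i\in M_0$, are independent standard normal. Let $Z^*$ be their minimum and $i$ its index, and put $z_0=z_1-3g$. We claim that

$$P(Z^*>-z_0)=\{1-Q(z_0)\}^K\to0. \tag{A.9}$$

It is enough to argue along subsequences. If $\log K\le w$, then $z_1\le2\sqrt w$ and $g\ge\sqrt{w/2}$, so $z_0\to-\infty$. If $\log K>w$, then $K\to\infty$, which settles the case $z_0\le0$. In the remaining case, $z_1\ge\sqrt{w+\log K}$ for large $n$, so $z_1^2-z_0^2\ge3gz_1\ge3w$ and $KQ(z_0)\ge(\delta/2)e^{3w/2}\to\infty$. This proves (A.9).

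Let $r=\epsilon+bX_i$. Replacing $i$ by an inactive $j\le p'$ does not decrease the likelihood if and only if $\|r-bX_j\|\le\|\epsilon\|$, that is,

$$X_j^Tr\ge X_i^T\epsilon+\frac b2\big(\|X_i\|^2+\|X_j\|^2\big). \tag{A.10}$$

With probability tending to one, the norms of $r$, $\epsilon$ and all of the first $p'$ columns are $\sqrt n\{1+O(n^{-1/3})\}$, since $\log p'=O(\log^3n)$. Also $|Z^*|\le2\sqrt{\log n}$ and $Z^*\le\min\{-z_0,\Delta-1\}$ with probability tending to one. On these events the right side of (A.10), divided by $\|r\|$, is at most

$$\Delta+Z^*+\min\{g,1\}\le v,\qquad\text{where } v=\min\{u+5g,\,2\Delta\}.$$

The variables $X_j^Tr/\|r\|$, for inactive $j\le p'$, are independent standard normal. The number of them exceeding $v$ is therefore binomial, with mean $N\ge p'Q(v)/2$.

If $g^2>(\log d)/100$, then $\Delta^2\le100c\log d$, and $N\ge de^{-4\Delta^2}/2\ge d^{1/5}/2$. Otherwise, put $u_+=\max\{u,0\}\le\Delta$. Then $p'\ge d/\{16Q(u_+)\}$ and $g\Delta\le\sqrt c\log d$, so

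$$N\ge\frac d{32}\,\frac{Q(u_++5g)}{Q(u_+)}\ge\frac d{32}\exp\{-5g(1+\Delta+5g)\}\ge\frac{\sqrt d}{32}\exp\Big(-\frac12\sqrt{\log d}\Big).$$

Thus $N\to\infty$. With probability tending to one, at least $N/2$ replacements satisfy (A.10), and the posterior probability of $M_0$ is then at most $2/N$. By conditioning on the data, the probability that a selector is correct while its output has posterior probability at most $2/N$ is itself at most $2/N$. Hence every selector has average success probability at most $2/N+o(1)$. □
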